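\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\renewcommand{\qedsymbol}{$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\m}{\mathfrak m}
\newcommand{\LL}{\mathbf L}
\newcommand{\YY}{\mathbf Y}
\newcommand{\QQ}{\mathbf Q}

\title{Undecidability of formal and smooth feedback equivalence\\ for quadratic control systems with two inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether an algorithm can tell if two continuous-time quadratic control systems with controllable linear parts are locally equivalent, under a change of coordinates and a static state feedback that fix the equilibrium. With a single input, formal equivalence is decidable in each fixed dimension. With two inputs, we prove that formal and smooth equivalence are undecidable, in some fixed dimension and with coefficients in a fixed real number field. The proof encodes Diophantine equations in the resonances of a vector field built from a theta function. With three inputs, the local solvability of any linear system of partial differential equations with polynomial data reduces to feedback equivalence, in the formal, smooth, and analytic classes at once. It follows that smooth and analytic equivalence of three-input systems are undecidable even among formally equivalent pairs. Decidability of analytic equivalence with two inputs is left open.
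\end{abstract}

\section{Introduction}

A controllable linear system,
\begin{equation}\label{lin}
\dot\xi=A\xi+B\mu,\qquad \xi\in\R^n,\quad \mu\in\R^m,
\end{equation}
is reduced to chains of integrators by a linear change of coordinates and feedback \cite{Bru}. The lengths of the chains are computed from ranks, and two systems are equivalent exactly when these lengths agree.

The simplest nonlinear class consists of the \emph{quadratic systems}
\begin{equation}\label{quad}
\dot\xi=F(\xi,\mu)=A\xi+B\mu+\mathfrak F^{[2]}(\xi)+\sum_{j=1}^m G_j\xi\,\mu_j ,
\end{equation}
where $\mathfrak F^{[2]}$ is a vector of quadratic forms and there is no remainder. Such a system is \emph{linearly controllable} if \eqref{lin} is controllable. Two systems $F$ and $\bar F$ are \emph{feedback equivalent} if
\begin{equation}\label{equiv}
\frac{\partial\Psi}{\partial\xi}\,F(\xi,\mu)=\bar F\big(\Psi(\xi),\alpha(\xi)+\beta(\xi)\mu\big),
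\end{equation}
where $\Psi(0)=0$, $\alpha(0)=0$, and $\partial\Psi/\partial\xi$ and $\beta$ are invertible at $0$. The equivalence is \emph{formal}, \emph{smooth}, or \emph{analytic} according as $\Psi,\alpha,\beta$ are real formal power series, $C^\infty$ germs, or real analytic germs.

Equivalence to \eqref{lin} is settled by finitely many rank and involutivity conditions \cite{JR}. For systems that cannot be linearized, Kang and Krener \cite{KK} found single-input Brunovsky forms up to degree two. Kang \cite{Kang} treated all degrees, and Tall and Respondek \cite{TR} obtained canonical forms that give a complete formal classification for one input. Jin \cite{Jin} turned the degree-two theory into explicit algorithms and proposed extending them to several inputs and to uncontrollable linear parts. Formal normal forms with several inputs were given by Tall \cite{Tall}, and the question of convergence was raised in \cite{KK2}. It is also known that feedback classes carry functional moduli \cite{Jak,AZ} and that vector fields occur among feedback invariants \cite{Bon}.

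These results allow two systems to be compared up to any given degree. A quadratic system has only finitely many coefficients, so one may hope that the comparison can be completed in finitely many steps, as it can for \eqref{lin}. We show that this depends on the number of inputs. For linearly controllable quadratic systems we prove the following.
\begin{enumerate}
\item For $m=1$ and each fixed $n$, formal equivalence is a semialgebraic relation, and it is decidable for real algebraic coefficients (Theorem \ref{th:one}).
\item For each $m\ge2$ there are an $n$ and a real number field of coefficients for which formal and smooth equivalence are undecidable (Theorem \ref{th:two}).
\item For each $m\ge3$, every linear system of partial differential equations with polynomial data gives a pair of systems that are equivalent, in any of the three classes, exactly when the equations are locally solvable in that class (Theorem \ref{th:three}). In some fixed dimension, smooth and analytic equivalence of formally equivalent pairs with rational coefficients cannot be decided even with an oracle for the halting problem (Corollary \ref{cor:fin}).
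\end{enumerate}

The first statement combines the normalization of \cite{Kang,TR} with Hilbert's basis theorem, and it shows that two inputs are optimal in the formal class. The other two are the main results. We know of no earlier undecidability theorem for local feedback equivalence. The closest work is that of Denef and Lipshitz \cite{DL}, who showed that power series solvability of linear partial differential equations is undecidable. We use their device in Corollary \ref{cor:fin}. It needs operators of high order, whereas our two-input systems produce a single scalar equation of first order. For that case we place the Diophantine equation in the support of a product of theta series.

Section 2 collects notation and known facts. Sections 3, 4, and 5 treat one, two, and three inputs. Section 6 gives two examples in low dimension, and Section 7 lists what remains open.

\section{Review: germs and Diophantine sets}

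The word \emph{class} means formal, smooth, or analytic. In each class, $\m$ is the ideal of functions vanishing at the origin. Vector fields act on functions as derivations. A polynomial vector field is \emph{quadratic} if it has degree at most two and vanishes at the origin. We use the following results.

\begin{description}
\item[Diophantine sets \cite{Mat}.] Every recursively enumerable subset of $\N^p$ has the form $\{a: P(a,k)=0\text{ for some }k\in\N^r\}$, with $P$ an integer polynomial.
\item[Index sets \cite{Soare}.] Let $W_0,W_1,\dots$ be the standard list of recursively enumerable sets. The set $\{a:a\in W_a\}$ is $\Sigma^0_1$-complete, and $\{a: W_a\text{ is finite}\}$ is $\Sigma^0_2$-complete. In particular, the second set is undecidable even with an oracle for the first.
\item[Real quantifiers \cite{Tar}.] Quantifiers over the ordered field $\R$ can be eliminated effectively.
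\item[Hyperbolic zeros \cite{Chen}.] If two smooth vector fields are formally conjugate at a zero where no eigenvalue lies on the imaginary axis, then they are smoothly conjugate there.
\item[Invariant functions \cite{Sch}.] A smooth germ on $\mathbb C^M$ that is invariant under the rotation of each coordinate $\zeta_j$ is a smooth function of $|\zeta_1|^2,\dots,|\zeta_M|^2$. The formal and analytic versions follow from Taylor expansion.
\end{description}

\section{Systems with a single input}

\begin{theorem}\label{th:one}
Fix $n$. Formal feedback equivalence of linearly controllable quadratic systems with $n$ states and one input is a semialgebraic relation defined over $\Q$. Hence it is decidable for real algebraic coefficients.
\end{theorem}

\begin{proof}
We rederive the normalization of \cite{Kang,TR} in order to follow its dependence on the coefficients. Reduction of the linear part is semialgebraic, so we assume that it is $F^{[1]}=(x_2,\dots,x_{n+1})$, where $x_{n+1}$ is the input.

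\emph{Step 1: the linear operator.} We view transformations as maps of $(x_1,\dots,x_{n+1})$. Let $\phi=(\phi_1,\dots,\phi_{n+1})$ be homogeneous of degree $k\ge2$, with $\phi_1,\dots,\phi_n$ independent of the input and $\phi_{n+1}$ affine in it. A transformation $\mathrm{id}+\phi+\cdots$ changes a homogeneous term $H$ of the system, to leading order, by
\[
(\phi\cdot H)_i=\sum_{j\le n}H_j\partial_j\phi_i-\sum_{j\le n+1}\phi_j\partial_jH_i,\qquad i\le n .
\]
Put $\LL\phi=\phi\cdot F^{[1]}$. Then $(\LL\phi)_i=D\phi_i-\phi_{i+1}$ with $D=\sum_{j\le n}x_{j+1}\partial_j$.

If $x_j$ is the last variable in $\phi_1$ and $j\ge2$, then $D^{n+1-j}\phi_1$ contains the input. So the kernel of $\LL$ in degree $k$ is spanned by $Y_k=(x_1^k,Dx_1^k,\dots,D^nx_1^k)$. For the same reason, the transformations fixing $F^{[1]}$ are the prolongations $(f,Df,\dots,D^nf)$ of invertible series $f(x_1)$. The linear ones are scalar.

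Call the degree in $x_2,\dots,x_{n+1}$ the \emph{height}. Deleting $x_2\partial_1$ from $D$ gives an operator $\LL_0$ that preserves height and commutes with multiplication by $x_1$, while $\LL-\LL_0$ raises height. By the argument above, $\ker\LL_0$ in degree $k$ is spanned by $(x_1^k,0,\dots,0)$, the lowest part of $Y_k$. Thus $\LL$ and $\LL_0$ have equal rank. Subtracting a multiple of $Y_k$ from $\phi$ shows that the lowest part of any nonzero $\LL\phi$ lies in the range of $\LL_0$.

The operator $\LL_0$ is onto in heights $0$ and $1$, where its source and target have dimensions $(n+1,n)$ and $(n^2,n^2)$. For $h\ge2$ choose a complement $C_h$ of its range among the terms of height $h$ free of $x_1$, with a rational basis. Then
\[
\mathcal N_k=\bigoplus_{2\le h\le k}x_1^{k-h}C_h
\]
is a complement of the range of $\LL$ in degree $k$. The projection onto $\mathcal N_k$ does not lower height, because it can be computed by removing lowest parts in turn. Working degree by degree, we bring all nonlinear terms into the spaces $\mathcal N_k$. The new coefficients are polynomials over $\Q$ in the old ones.

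\emph{Step 2: a unique form.} If the result is linear, call it reduced. Otherwise let $\Omega\in\mathcal N_p$ be its first nonlinear term and $x_1^{p-h}Z$ the lowest part of $\Omega$. Let $Z_*$ be the first basis vector of $C_h$ on which $Z$ has a nonzero coordinate $\delta$. We call $(p,h,Z_*)$ the \emph{type}. For $j\ge2$, $(Y_k)_j$ equals $kx_1^{k-1}x_j$ plus terms of height at least two. Hence
\begin{equation}\label{shift}
Y_k\cdot\Omega=-\big(p-h+k(h-1)\big)\,x_1^{p-h+k-1}Z+\text{terms of greater height},
\end{equation}
and the numerical factor is nonzero.

For $k=2,3,\dots$, apply $\mathrm{id}+tY_k$ and normalize again in degrees at least $p+k-1$. By \eqref{shift}, we can choose $t$ so that the coefficient of $x_1^{p-h+k-1}Z_*$ vanishes. This gives a \emph{reduced} form $N(F)$, whose coefficients are polynomials in those of $F$ and in $1/\delta$.

Suppose that a transformation tangent to the identity takes a reduced form $N$ to a reduced form $N'$. Write it as $\Psi'\circ\Psi''$, where $\Psi''$ is a prolongation and $\Psi_1'(x_1,0,\dots,0)=x_1$. If $\Psi'\ne\mathrm{id}$, its leading term $\phi$ has some degree $l$ and satisfies $\LL\phi\neq0$. Otherwise put $l=\infty$. If $N$ is nonlinear and $\Psi''$ has leading term $tY_k\ne0$, put $l'=p+k-1$. Otherwise put $l'=\infty$.

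If $l<l'$, then $\LL\phi\in\mathcal N_l$, which is impossible. If $l'\le l$ and $l'$ is finite, then $N$ and $N'$ have the same type, and by \eqref{shift} their coefficients of $x_1^{p-h+k-1}Z_*$ differ. This is also impossible. So $l=l'=\infty$ and $N=N'$.

\emph{Step 3: finiteness.} It follows that $F$ and $\bar F$ are formally equivalent exactly when $N(F_\kappa)=N(\bar F)$ for some $\kappa\ne0$, where $F_\kappa$ is $F$ with all variables scaled by $\kappa$. The conditions that the normalized nonlinear terms vanish up to degree $p$ define a decreasing chain of algebraic sets. The chain stabilizes, so only finitely many types occur. For each type, Hilbert's basis theorem reduces $N(F_\kappa)=N(\bar F)$ to finitely many equations over $\Q$. Eliminating $\kappa$ finishes the proof.
\end{proof}

\begin{description}
\item[Remarks.] The use of Hilbert's theorem is not effective. An algorithm exists for each $n$, but we do not claim one algorithm for all $n$.
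\end{description}

\section{Systems with two inputs}

We first relate feedback equivalence to a linear equation along a vector field. We then show how to make the vector field quadratic. Finally we construct a vector field for which the equation encodes a given Diophantine set.

\subsection{A family of systems and conditions for equivalence}

Let $V$ be an analytic vector field in the variables $y$, with $V(0)=0$, whose linear part $\Lambda$ has simple eigenvalues. Choose $b$ so that $(\Lambda,b)$ is controllable, and a real $\lambda$ that is not an eigenvalue of $\Lambda$. Let $s$ be either zero or one of the coordinates $y_i$. For analytic $c(y)\in\m^2$ define
\begin{equation}\label{sigma}
\Sigma_c:\qquad
\begin{aligned}
\dot y&=V(y)+bu,\\
\dot z&=\lambda z+c(y)+u+uv_1+sv_2,\\
\dot u&=\mu_1,\qquad \dot v_j=\mu_{j+1}\quad(j=1,\dots,m-1).
\end{aligned}
\end{equation}
For $m=2$ we require $s=0$, so that $v_2$ does not appear. The system is linearly controllable, and its linear part does not depend on $c$. It is quadratic when $V$ and $c$ are. Put $X_c=V+(\lambda z+c)\partial_z$, and consider the equation
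\begin{equation}\label{coh}
V\Phi-\lambda\Phi=c+sw
\end{equation}
for unknown functions $\Phi(y)$ and $w(y)$. The next two lemmas hold in each class.

\begin{lemma}\label{lem:suff}
If \eqref{coh} has a solution with $\Phi\in\m^2$, then $\Sigma_{c_0}$ and $\Sigma_{c_0+c}$ are equivalent for every $c_0$.
\end{lemma}

\begin{proof}
Take $w=0$ if $s=0$. Otherwise $sw\in\m^2$ gives $w(0)=0$. Put $\bar z=z+\Phi$, $\bar v_1=v_1+b\cdot\nabla\Phi$, and $\bar v_2=v_2+w$, and keep the other states. Then
\[
\dot{\bar z}=\lambda\bar z+c_0+c+u+u\bar v_1+s\bar v_2 .
\]
The feedback $\bar\mu_{j+1}=\dot{\bar v}_j$ completes the transformation, which fixes the origin.
\end{proof}

\begin{lemma}\label{lem:nec}
\emph{(a)} If $\Sigma_{c_0}$ and $\Sigma_c$ are equivalent, there is a change $\psi$ of the coordinates $x=(y,z)$ that preserves the ideal $(s)$ and satisfies
\begin{equation}\label{conj}
\frac{\partial\psi}{\partial x}X_{c_0}\equiv X_c\circ\psi \pmod{s}.
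\end{equation}
Its linear part preserves the line spanned by $(b,1)$.

\emph{(b)} If a change of coordinates fixing the origin preserves $(s)$ and satisfies \eqref{conj} with $c_0=0$, then \eqref{coh} has a solution with $\Phi\in\m$.
\end{lemma}

\begin{proof}
(a) Write $\mathbf v=(u,v_1,\dots,v_{m-1})$ and $\dot x=f_c(x,\mathbf v)$, and split the change of states as $\Psi=(\psi,\chi)$. The coefficients of $\mu$ in \eqref{equiv} give $\partial\psi/\partial\mathbf v=0$. Hence
\begin{equation}\label{red}
\frac{\partial\psi}{\partial x}f_{c_0}(x,\mathbf v)=f_c\big(\psi(x),\chi(x,\mathbf v)\big),
\end{equation}
with $\partial\psi/\partial x$ and $\partial\chi/\partial\mathbf v$ invertible.

Differentiation in $\mathbf v$ shows that $\Psi$ preserves the ideal of $2\times2$ minors of $\partial f_c/\partial\mathbf v$. Apart from zero columns, this matrix has columns $(b,1+v_1)$, $(0,u)$, and $(0,s)$. So the ideal is $(u,s)$. As $\psi$ depends only on $x$, it preserves $(s)$. Reducing \eqref{red} modulo $(u,s)$ gives \eqref{conj}. The differentiated identity at the origin gives the last assertion.

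(b) Differentiate \eqref{conj} in $z$ at the origin. Since $\lambda$ is a simple eigenvalue of $\Lambda\oplus\lambda$, the linear part of $\psi$ preserves the $z$-axis. So $\psi$ maps $\{z=0\}$ to a graph $\{z=\Phi(y)\}$. The field $X_0$ is tangent to $\{z=0\}$, and \eqref{conj} therefore gives
\[
\lambda z+c-V\Phi=X_c(z-\Phi)\in(z-\Phi,\ s).
\]
Substituting $z=\Phi$ yields \eqref{coh}.
\end{proof}

\begin{description}
\item[Remarks.] When $s=0$, a solution $\Phi\in\m$ has no linear term, because $\lambda$ is not an eigenvalue of $\Lambda$. In that case three statements are equivalent in each class: $\Sigma_0$ and $\Sigma_c$ are feedback equivalent; $X_0$ and $X_c$ are conjugate; \eqref{coh} has a solution in $\m$.
\end{description}

\subsection{Reduction to quadratic vector fields}

Adding monomials as new states is a classical way to lower the degree of a differential equation \cite{Ker}. We need a version in which the new eigenvalues can be chosen freely.

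\begin{definition}\label{def:lift}
Let $V$ be a polynomial vector field of degree at most $d$, where $d\ge2$, with $Vy_i=(\Lambda y)_i+R_i$ and $R_i\in\m^2$. Introduce variables $t_\alpha$ for multi-indices with $1\le|\alpha|\le d$, where $t_\alpha=y^\alpha$ if $|\alpha|=1$. For a polynomial $h(y)\in\m^2$ of degree at most $2d$, let $\hat h$ be a quadratic form in $t$ that becomes $h$ when $t_\alpha=y^\alpha$. For $|\alpha|\ge2$ choose $i$ with $\alpha_i>0$ and put $e_\alpha=t_\alpha-y_it_{\alpha-1_i}$. Given numbers $\nu_\alpha$, the \emph{quadratic lift} of $V$ is defined by
\[
\hat Vy_i=(\Lambda y)_i+\hat R_i,\qquad
\hat Vt_\alpha=\widehat{Vy^\alpha}+\nu_\alpha e_\alpha\quad(|\alpha|\ge2).
\]
\end{definition}

\begin{description}
\item[Properties of $\hat V$.] Let $(e)$ be the ideal generated by the $e_\alpha$.
\begin{enumerate}
\item The functions $(y,e)$ are coordinates, and $\{e=0\}$ is the graph $t_\alpha=y^\alpha$. In particular $(e)\cap\m^2=\m(e)$.
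\item The field $\hat V$ is quadratic, is tangent to the graph, and restricts to $V$ on it. Its linear part is $\Lambda\oplus\operatorname{diag}(\nu_\alpha)$.
\item The functions $\hat Ve_\alpha-\nu_\alpha e_\alpha$, $\hat h-h$, and $\hat Vf-Vf$, for any $f(y)$, vanish on the graph and belong to $\m^2$. So they belong to $\m(e)$.
\end{enumerate}
\end{description}

\subsection{Two commuting vector fields}

It is classical that theta functions satisfy both the heat equation and algebraic differential equations; see \cite{WW}, and \cite{BB} for related polynomial dynamical systems. What matters below is that the heat equation holds on the whole phase space.

\begin{definition}
In the variables $(\theta,\kappa,l_1,l_2,l_3,l_4)$, put $l_5=(\kappa-12l_2)l_3$ and $H=l_2+l_1^2$. Define polynomial vector fields $\YY$ and $\QQ$ by
\[
\begin{array}{lll}
\YY\theta=l_1\theta,\quad &\YY\kappa=0, &\YY l_j=l_{j+1},\\[2pt]
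\QQ\theta=H\theta, &\QQ\kappa=-4(l_4+6l_2^2-\kappa l_2),\quad &\QQ l_j=\YY^jH,
\end{array}
\qquad j=1,\dots,4.
\]
\end{definition}

Both fields vanish at $\theta=\kappa=1$, $l=0$, which we take as the origin. Consider the ordered coordinates
\begin{equation}\label{tri}
(\theta-1,\ \kappa-1,\ l_1,\ l_2,\ l_3+l_4,\ l_3-l_4).
\end{equation}
Each linear part sends a coordinate to a multiple of itself plus a combination of later ones. The diagonals are $(0,0,0,0,1,-1)$ for $\YY$ and $(0,0,0,0,1,1)$ for $\QQ$.

We say that a map $E$ \emph{relates} a field $S$ to a field $V$ if $S(f\circ E)=(Vf)\circ E$ for all $f$.

\begin{lemma}\label{lem:theta}
\emph{(a)} The fields $\YY$ and $\QQ$ commute, and $\QQ\theta=\YY^2\theta$.

\emph{(b)} There is an analytic map $E(x_+,x_-)$, taking $0$ to the origin, that relates $x_+\partial_+-x_-\partial_-$ to $\YY$ and $x_+\partial_++x_-\partial_-$ to $\QQ$, and satisfies
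\[
\theta\circ E=\sum_{k\in\Z}x_+^{k(k+1)/2}x_-^{k(k-1)/2}.
\]
\end{lemma}

\begin{proof}
(a) The identity $\QQ\theta=\YY^2\theta$ and the vanishing of $[\YY,\QQ]$ on $\theta,l_1,l_2,l_3$ follow at once from the definition. For $\kappa$ we have $\YY(l_4+6l_2^2-\kappa l_2)=l_5+12l_2l_3-\kappa l_3=0$. For $l_4$ we must show that $\QQ l_5=\YY^5H$. We compute
\begin{align*}
\YY^2H&=l_4+2l_2^2+2l_1l_3, & \YY l_5&=(\kappa-12l_2)l_4-12l_3^2,\\
\YY^3H&=l_5+6l_2l_3+2l_1l_4, & \YY^2l_5&=(\kappa-12l_2)l_5-36l_3l_4,
\end{align*}
and
\begin{align*}
\YY^5H&=\YY^2l_5+20l_3l_4+10l_2l_5+2l_1\YY l_5,\\
\QQ l_5&=(\QQ\kappa-12\YY^2H)\,l_3+(\kappa-12l_2)\YY^3H .
\end{align*}
Both of the last two expressions equal $(\kappa-2l_2)l_5-16l_3l_4+2l_1\YY l_5$.

(b) Put $x_\pm=qe^{\pm\chi}$. The two linear fields become $\partial_\chi$ and $q\partial_q$, and the series becomes $\Theta=\sum q^{k^2}e^{k\chi}$, which satisfies $q\partial_q\Theta=\partial_\chi^2\Theta$. Set $\theta=\Theta$ and $l_j=\partial_\chi^j\log\Theta$ for $j\le4$.

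For fixed $q\neq0$, the function $l_2$ is a constant minus a translate of a Weierstrass $\wp$-function \cite[Chapters 20, 21]{WW}. From $\wp'''=12\wp\wp'$ we obtain
\[
\kappa\, l_3=\partial_\chi l_4+12l_2l_3
\]
for some $\kappa$ depending only on $q$. The coefficients of $e^\chi$ in $l_3$ and in the right side are each $x_+$ times a convergent series in $x_+x_-$ with constant term $1$. So $\kappa$ is also a convergent series in $x_+x_-$ with constant term $1$. This defines $E$, and $E$ relates $\partial_\chi$ to $\YY$.

The heat equation gives $q\partial_q\log\Theta=H$. Hence $q\partial_q$ agrees with $\QQ$ on $\theta,l_1,\dots,l_4$, and also $q\partial_ql_5=\YY^5H=\QQ l_5$. The last equality reduces to $(q\partial_q\kappa-\QQ\kappa)l_3=0$. Since $l_3\not\equiv0$, the two derivations agree on $\kappa$ as well.
\end{proof}

\subsection{Construction of the undecidable family}

\begin{theorem}\label{th:two}
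Let $W\subset\N$ be recursively enumerable and let $m\ge2$. There are a real number field $K$, a number $\lambda_0\in K$, and quadratic $V$ and $c$ over $K$ with the following property. Take $s=0$, $b=(1,\dots,1)^T$, and $\lambda=\lambda_0+a$ in \eqref{sigma}. For all sufficiently large $a\in\N$, the quadratic systems $\Sigma_0$ and $\Sigma_c$ are linearly controllable, and the following are equivalent:
\begin{enumerate}
\item $a\notin W$;
\item $\Sigma_0$ and $\Sigma_c$ are formally feedback equivalent;
\item $\Sigma_0$ and $\Sigma_c$ are smoothly feedback equivalent.
\end{enumerate}
In particular, both equivalences are undecidable for $m$ inputs, in some fixed dimension and over some fixed real number field.
\end{theorem}

\begin{proof}
\emph{Step 1: a single resonance condition.} Start from a Diophantine representation of $W$. Write each unknown as a sum of four squares, name all intermediate sums and products, and use $2xy=(x+y)^2-x^2-y^2$. We find integers $A_{ji},B_{ji},C_j$ such that $a\in W$ exactly when
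\[
k_1=a,\qquad \sum_{i=1}^r(A_{ji}k_i+B_{ji}k_i^2)=C_j\quad(j=1,\dots,L)
\]
has a solution $k\in\Z^r$.

Let $\omega=2^{1/(L+2)}$ and $K=\Q(\omega)$, and let $\Gamma$ be the rational span of $1,\omega,\dots,\omega^L$. Multiply the $j$th equation by $\omega^j$ and add all of them to $k_1=a$. This gives $\alpha_i,\beta_i,\lambda_0\in\Gamma$ such that, with $\lambda=\lambda_0+a$,
\begin{equation}\label{res}
a\in W\iff \lambda=\sum_{i=1}^r(\alpha_ik_i+\beta_ik_i^2)\ \text{ for some }k\in\Z^r .
\end{equation}
We take $a$ so large that $\lambda\ne0$. Say that a pair $(V,c)$ \emph{represents} $W$ if, for all such $a$, the equation $V\Phi-\lambda\Phi=c$ has a formal solution exactly when $a\notin W$.

\emph{Step 2: a polynomial pair.} On the product of $r$ copies of $\R^6$ put
\[
V^0=\sum_{i=1}^r(\alpha_i\YY_i+\beta_i\QQ_i),\qquad c^0=\theta_1\cdots\theta_r-1 .
\]
Let $a\notin W$. The $2r$ fields commute and act on the finite-dimensional space of $p$-jets at the origin. The common kernel $\mathcal H_p$ of the operators $\QQ_i-\YY_i^2$ is invariant under all these fields and contains the jet of $c^0$. On $\mathcal H_p$ we have $V^0=\sum(\alpha_i\YY_i+\beta_i\YY_i^2)$. The commuting operators $\YY_i$ have integer eigenvalues, so $V^0-\lambda$ is invertible on $\mathcal H_p$ by \eqref{res}. The unique solutions in the spaces $\mathcal H_p$ are compatible under truncation and define a formal solution.

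Let $a\in W$. The product $E^0(x)$ of $r$ copies of $E$ relates a diagonal linear field $S$ to $V^0$. The series $c^0\circ E^0$ has one monomial for each $k\in\Z^r\setminus\{0\}$, with coefficient $1$ and $S$-eigenvalue $\sum(\alpha_ik_i+\beta_ik_i^2)$. One of these eigenvalues is $\lambda$, so $c^0\circ E^0$ is not in the range of $S-\lambda$. Thus $(V^0,c^0)$ represents $W$.

\emph{Step 3: simple nonzero eigenvalues.} Put $M=6r$, and let $\eta_1,\dots,\eta_M$ be the coordinates \eqref{tri} of the successive copies. Then $V^0\eta_j=\gamma_j\eta_j+R_j$, where $\gamma_j\in\Gamma$ and the linear part of $R_j$ involves only later coordinates. Introduce variables $\sigma_0,\dots,\sigma_M,\tau_1,\dots,\tau_M$, put $\epsilon=\sigma_0\cdots\sigma_M$, and define a map $\pi$ by
\[
\eta_j=\epsilon^{M+j}\sigma_j\tau_j .
\]
Each $R_j\circ\pi$ is divisible by $\epsilon^{M+j+1}$. For an integer $\ell$, put $n_j=j\ell$ for $j\ge1$ and $n_0=-(n_1+\dots+n_M)$. Define
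\[
V^1\sigma_j=n_j\sigma_j,\qquad
V^1\tau_j=(\gamma_j-n_j)\tau_j+\frac{R_j\circ\pi}{\epsilon^{M+j}\sigma_j},\qquad c^1=c^0\circ\pi .
\]
The quotients and $c^1$ are polynomials in $\m^2$. For large $\ell$, the linear part of $V^1$ is diagonal with distinct nonzero entries in $\Gamma$.

Since $V^1\epsilon=0$, the map $\pi$ relates $V^1$ to $V^0$. So the solutions for $a\notin W$ pull back. In the other direction, the series
\[
\tau_j=\frac{E^0_j(\epsilon^{2M+1}x)}{\epsilon^{M+j}\sigma_j}
\]
define a map $(\sigma,x)\mapsto(\sigma,\tau)$ that fixes the origin and relates $S+\sum n_j\sigma_j\partial_{\sigma_j}$ to $V^1$. It pulls $c^1$ back to $(c^0\circ E^0)(\epsilon^{2M+1}x)$, which still has a monomial of eigenvalue $\lambda$ when $a\in W$. Thus $(V^1,c^1)$ represents $W$.

\emph{Step 4: a quadratic pair.} Let $V$ be a quadratic lift of $V^1$, with $d\ge\deg c^1$ and with the $\nu_\alpha$ distinct positive integer multiples of $\omega^{L+1}$. Put $c=\widehat{c^1}$. A solution for $(V,c)$ restricts on the graph to a solution for $(V^1,c^1)$.

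Conversely, a solution for $(V^1,c^1)$ solves the new equation modulo $(e)$. The operator $V-\lambda$ preserves the formal ideal $(e)$ and its filtration by degree. On the graded pieces it is diagonal, with eigenvalues in $\Gamma+j\omega^{L+1}$, $j\ge1$. These are nonzero, so $V-\lambda$ is bijective on $(e)$ and the error can be removed. Thus $(V,c)$ represents $W$.

\emph{Step 5: the control systems.} The linear part of $V$ is diagonal with distinct nonzero real entries. For large $a$, $\lambda$ differs from all of them, so the systems are linearly controllable. Any solution of \eqref{coh} lies in $\m$, since $\lambda\neq0$. The remarks after Lemma \ref{lem:nec} now show that statements 1 and 2 are equivalent.

If they hold, then $X_0$ and $X_c$ are formally conjugate and hyperbolic, hence smoothly conjugate. The same remarks, in the smooth class, give statement 3. Taking Taylor series shows that 3 implies 2.
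\end{proof}

\subsection{Discussions}

The proof also shows that formal and smooth conjugacy of quadratic vector fields at a hyperbolic zero are undecidable, in some fixed dimension and over some fixed real number field.

Call two systems \emph{equivalent to degree $p$} if \eqref{equiv} can be satisfied up to terms of degree greater than $p$. For each $p$ this is decidable by elimination of real quantifiers. Moreover, equivalence to every degree implies formal equivalence. Indeed, for fixed $k$, the $k$-jets of equivalences to degree $p\ge k$ form a decreasing sequence of cosets of semialgebraic groups. The sequence stabilizes, by counting dimensions and then connected components. The stable sets map onto one another under truncation, so they contain a compatible sequence of jets.

Formal equivalence is therefore $\Pi^0_1$-complete for each $m\ge2$. A degree-by-degree comparison will always detect formal inequivalence. By Theorem \ref{th:two}, however, no computable function of the coefficients bounds the degree at which it does so.

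\section{Systems with three inputs}

With a third input, \eqref{coh} need only hold on the hyperplane $s=0$. We show that this is enough to express any linear system of partial differential equations.

\subsection{Reduction of linear differential equations}

By naming derivatives as new unknowns, such a system can be written as
\begin{equation}\label{pde}
\sum_{i=0}^k\sum_{j=1}^J a_l^{ij}(x)\,\partial_i\phi_j=c_l(x),\qquad l=1,\dots,L,
\end{equation}
where $x\in\R^k$, $\partial_i=\partial/\partial x_i$ for $i\ge1$, and $\partial_0$ is the identity.

\begin{theorem}\label{th:three}
Let $m\ge3$, and let $a_l^{ij}$ and $c_l$ be real polynomials. There are two linearly controllable quadratic systems with $m$ inputs such that, in each of the three classes, they are feedback equivalent if and only if \eqref{pde} has a solution at $x=0$. Their dimension depends only on $m,k,J,L$ and a bound on the degrees. For rational data, the systems have rational coefficients and can be computed from \eqref{pde}.
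\end{theorem}

\begin{proof}
\emph{Step 1: one scalar equation.} Introduce the variables
\[
\eta=(\tau,\rho_1,\dots,\rho_k,\ p_0,\dots,p_k,\ q_1,\dots,q_J,\ r_1,\dots,r_L),
\]
and write $x_i=\rho_i-\tau$ and $\rho_0=1$. Put
\begin{gather*}
X=2\sum_{i\ge1}p_i\rho_i\partial_{\rho_i}+2p_0\sum_jq_j\partial_{q_j},\\
g_{ij}=2\rho_ip_iq_j-\sum_lr_la_l^{ij}(x),\qquad c^0=\sum_lr_lc_l(x),
\end{gather*}
and consider
\begin{equation}\label{scalar}
X\Phi=c^0+\sum_{i,j} w_{ij}g_{ij}.
\end{equation}
A solution of \eqref{pde} gives the solution $\Phi=\sum q_j\phi_j(x)$, $w_{ij}=\partial_i\phi_j$ of \eqref{scalar}.

Conversely, given a solution of \eqref{scalar}, let $\phi_j=\partial\Phi/\partial q_j$ at $p=q=r=0$, and read $\partial_i$ as $\partial/\partial\rho_i$ for $i\ge1$. The Taylor coefficients of $p_iq_j$ give $\rho_i\partial_i\phi_j=\rho_iw_{ij}$ there, and those of $r_l$ give $c_l=\sum a_l^{ij}w_{ij}$. In the formal and analytic classes, we cancel $\rho_i$ and set $\tau=0$ to obtain \eqref{pde}. In the smooth class we fix a small $\tau>0$ instead. Then $\rho_i>0$ near $x=0$, and the argument uses \eqref{scalar} only on the orthant $\eta\ge0$.

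\emph{Step 2: the quadratic data.} List the $g_{ij}$ as $g_1,\dots,g_R$. Write $X\eta_h=2\pi_h\eta_h$, so that each $\pi_h$ is zero or one of the $p_i$. Substitute $\eta_h=|\zeta_h|^2$ with $\zeta_h\in\mathbb C$, $h=1,2,\dots$, and add real variables $\sigma_0,\dots,\sigma_R$. Define a real vector field $V^1$ by
\[
\dot\zeta_h=(h\sqrt{-1}+\pi_h)\zeta_h,\qquad
\dot\sigma_j=j\sigma_j\quad(j\ge1),\qquad
\dot\sigma_0=-\tfrac12R(R+1)\sigma_0 .
\]
It acts as $X$ on functions of $\eta$, and it annihilates $\epsilon=\sigma_0\cdots\sigma_R$.

Put $G=\sum_{j\ge1}\sigma_jg_j$, and take a quadratic lift of $V^1$ with $d$ at least the degrees of $G$ and $\epsilon c^0$. Add one more coordinate $s$, and set
\[
V=\widehat{V^1}+\Big(\nu s+\hat G+\sum_\alpha e_\alpha\Big)\partial_s,\qquad c=\widehat{\epsilon c^0},\qquad\lambda=0,
\]
where $\nu$ and the $\nu_\alpha$ are distinct integers greater than $R$. The linear part of $V$ is rational and has simple nonzero eigenvalues. Choosing a rational $b$, we obtain quadratic systems $\Sigma_0$ and $\Sigma_c$.

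\emph{Step 3: equivalence gives a solution.} Lemma \ref{lem:nec} gives a solution of \eqref{coh}. Restricting it to $s=0$, $e=0$, we get
\[
V^1\Phi_0+G\Phi_1=\epsilon c^0,
\]
where $\Phi_0$ and $\Phi_1$ are the restrictions of $\Phi$ and $\partial_s\Phi$. Take the Taylor coefficient of $\sigma_0\cdots\sigma_R$ at $\sigma=0$. The $\sigma$-part of $V^1$ contributes nothing, because its eigenvalues add up to zero. Then average over the rotations of the $\zeta_h$, which preserve $V^1$, $c^0$, and the $g_j$. The averaged unknowns are functions of $\eta$ of the given class. They solve \eqref{scalar}, on the orthant in the smooth case. By Step 1, \eqref{pde} is solvable.

\emph{Step 4: the ideal generated by $s$ and its derivatives.} In the ring of convergent series, let $\mathcal J$ be the smallest $V$-invariant ideal containing $s$, the $e_\alpha$, and the $\sigma_jg_j$. We claim that
\begin{equation}\label{cyc}
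\mathcal J=(s,Vs,V^2s,\dots).
\end{equation}
The field $V$ acts on the finite-dimensional space $\mathcal J/\m\mathcal J$. By Property 3 of the lift, we have in this space
\[
(V-\nu_\alpha)e_\alpha=0,\qquad
(V-j)^N(\sigma_jg_j)=\sigma_jX^Ng_j,\qquad
(V-\nu)s=\sum_j\sigma_jg_j+\sum_\alpha e_\alpha .
\]
The order of $X^Ng_j$ tends to infinity with $N$. By the Artin--Rees lemma, $\mathcal J\cap\m^N\subset\m\mathcal J$ for large $N$. So the class of $\sigma_jg_j$ is annihilated by a power of $V-j$.

The summands of $(V-\nu)s$ thus lie in generalized eigenspaces for distinct eigenvalues. Each of them is therefore a polynomial in $V$ applied to $s$. Hence the classes of the $V^Ns$ span $\mathcal J/\m\mathcal J$, and Nakayama's lemma proves \eqref{cyc}.

\emph{Step 5: a solution gives equivalence.} Let $\Phi$ be the solution of \eqref{scalar} obtained from a solution of \eqref{pde}. By Property 3,
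\[
V(\epsilon\Phi)-c\equiv\sum_j \epsilon\,w_jg_j\pmod{\m(e)} .
\]
By \eqref{cyc}, the left side is a finite sum $\sum_N f_NV^Ns$, with $f_N\in\m$ of the given class. For $f\in\m$ and $N\ge1$,
\[
fV^Ns=V(fV^{N-1}s)-(Vf)V^{N-1}s,
\]
where $fV^{N-1}s\in\m^2$ and $Vf\in\m$. Repeated use of this identity writes the sum as $V\Phi'+sw$ with $\Phi'\in\m^2$. Then $\epsilon\Phi-\Phi'\in\m^2$ solves \eqref{coh}, and Lemma \ref{lem:suff} applies.
\end{proof}

\subsection{Smooth and analytic equivalence of formally equivalent systems}

\begin{corollary}\label{cor:fin}
Let $m\ge3$. There is a computable sequence of pairs of linearly controllable quadratic systems, with $m$ inputs, rational coefficients, and a fixed dimension, such that:
\begin{enumerate}
\item every pair is formally equivalent;
\item the $a$th pair is analytically equivalent if $W_a$ is finite;
\item the $a$th pair is not smoothly equivalent if $W_a$ is infinite.
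\end{enumerate}
\end{corollary}

\begin{proof}
Choose an integer polynomial $P$ such that $k_0\in W_a$ exactly when $P(a,k)=0$ for some $k=(k_0,\dots,k_r)\in\N^{r+1}$. As in \cite{DL}, put $\vartheta_i=x_i\partial/\partial x_i$, so that $P(a,\vartheta)x^k=P(a,k)x^k$. Apply Theorem \ref{th:three} to
\[
\prod_{i=0}^r(1-x_i)\cdot\big(P(a,\vartheta)\psi+\chi\big)=1,\qquad
\partial_t\chi=0,\qquad (1-t\vartheta_0)\phi=\chi ,
\]
with unknown functions $\psi,\chi,\phi$ of $(x,t)$. A formal solution is given by $\psi=0$, $\chi=\sum_k x^k$, and $\phi=\sum_j t^j\vartheta_0^j\chi$.

If $W_a$ is finite, a convergent solution is
\[
\psi=\sum_{P(a,k)\ne0}\frac{x^k}{P(a,k)},\qquad
\chi=\sum_{P(a,k)=0}x^k,\qquad
\phi=\sum_{P(a,k)=0}\frac{x^k}{1-tk_0}.
\]
Conversely, suppose that a smooth solution is defined for $|x|,|t|<\delta$. At each zero $k$ of $P(a,\cdot)$, the Taylor coefficient $\phi_k(t)$ of $x^k$ satisfies $(1-tk_0)\phi_k(t)=1$. This forces $k_0\le1/\delta$, so $W_a$ is finite.
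\end{proof}

\subsection{Discussions}

For analytic equivalence, the lower bound in Corollary \ref{cor:fin} is exact. By a diagonal argument, two quadratic systems are analytically equivalent if and only if there is an integer $C$ with the following property. For every $p$ there is an equivalence to degree $p$ whose coefficients of degree $k$ are bounded by $C^k$ and whose linear part has determinant at least $1/C$ in absolute value. For given $C$ and $p$ this is decidable. Analytic equivalence is therefore $\Sigma^0_2$-complete for each $m\ge3$.

If linear controllability is dropped, one input is enough. Replace \eqref{sigma} by $\dot y=V$, $\dot z=\lambda z+c+sv$, $\dot v=\mu$. The proofs of Lemmas \ref{lem:suff} and \ref{lem:nec} go through, with the ideal $(s)$ of entries of $\partial f_c/\partial v$ in place of the minors and without the assertion about $(b,1)$. So Theorems \ref{th:two} and \ref{th:three} and Corollary \ref{cor:fin} also hold for single-input quadratic systems that are not required to be linearly controllable.

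\section{Examples}

The dimensions above are large, and we have not tried to reduce them. Two small examples show what can already happen in the analytic class with two inputs.

\begin{example}
For $\gamma=0$ and $\gamma=1$, the linearly controllable quadratic systems
\[
\dot y=y^2+u,\qquad \dot z=z+\gamma y^2+u+uv,\qquad \dot u=\mu_1,\qquad\dot v=\mu_2
\]
are formally equivalent but not analytically equivalent.
\end{example}

\begin{proof}[Solution]
Equation \eqref{coh} reads $y^2\Phi'-\Phi=y^2$. Its only formal solution is the divergent series $-\sum_{k\ge2}(k-1)!\,y^k$. Apply the remarks after Lemma \ref{lem:nec}.
\end{proof}

\begin{example}\label{ex:borel}
Linearly controllable analytic systems with five states and two inputs have no complete invariant for analytic equivalence that takes values in a Polish space and is a Borel function of the Taylor coefficients. This remains true if the invariant is only defined up to a Borel action of a Polish group.
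\end{example}

\begin{proof}[Solution]
Let $E_1$ be the relation on arrays $(\varepsilon_{ij})_{i,j\ge1}$ of zeros and ones under which two arrays are related when only finitely many rows differ. Kechris and Louveau \cite{KL} proved that $E_1$ is not Borel reducible to the orbit relation of any Borel action of a Polish group. It suffices to reduce $E_1$ to analytic feedback equivalence.

Take $V=y_1\partial_1-\sqrt2\,y_2\partial_2$, $b=(1,1)^T$, and $s=0$. By Baire's theorem there is a real $\lambda\notin\Q(\sqrt2)$ with
\[
|k_1-\sqrt2k_2-\lambda|<|k|^{-|k|}
\]
for infinitely many $k\in\N^2$. Among these choose distinct $k^{ij}$, for $i\ge0$ and $j\ge1$, whose degrees $d_{ij}\ge\max(i,2)$ all have the same parity. Put
\[
\Phi_\varepsilon=\sum_{j}d_{0j}^{\,d_{0j}}y^{k^{0j}}+\sum_{i\ge1,\,j}\varepsilon_{ij}\,i^{\,d_{ij}}y^{k^{ij}},
\qquad c_\varepsilon=(V-\lambda)\Phi_\varepsilon .
\]
The coefficients of $c_\varepsilon$ are bounded by $1$, so $c_\varepsilon$ converges. The difference $\Phi_{\varepsilon'}-\Phi_\varepsilon$ converges exactly when $\varepsilon$ and $\varepsilon'$ are $E_1$-related. In that case Lemma \ref{lem:suff} gives an analytic equivalence between $\Sigma_{c_\varepsilon}$ and $\Sigma_{c_{\varepsilon'}}$.

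Conversely, an analytic equivalence gives the conjugacy $\psi$ of Lemma \ref{lem:nec}(a). The eigenvalues of $X_0$ are rationally independent, so its formal symmetries are linear and diagonal. Since the linear part of $\psi$ preserves the line through $(1,1,1)$, we have
\[
\psi(y,z)=\big(\kappa y,\ \kappa z+\Phi_{\varepsilon'}(\kappa y)-\kappa\Phi_\varepsilon(y)\big)
\]
for some $\kappa\ne0$. Convergence of the terms with $i=0$ forces $\kappa=1$, or else $\kappa=-1$ with all degrees odd. In both cases $\Phi_{\varepsilon'}-\Phi_\varepsilon$ converges.
\end{proof}

\section{Conclusions}

For linearly controllable quadratic systems with real algebraic coefficients, formal feedback equivalence is decidable in every fixed dimension if and only if there is a single input. With two inputs, normal forms can still be computed to any degree, but in large dimension no algorithm decides formal or smooth equivalence. With three inputs, the problem contains the local solvability of all linear differential systems with polynomial data, and analytic equivalence is strictly harder than formal equivalence.

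Several questions are not settled here. We do not know whether analytic equivalence of two-input quadratic systems is decidable; Example \ref{ex:borel} concerns general analytic systems. For one input, we have neither an algorithm that is uniform in the dimension nor a decision procedure for the smooth or analytic class. The least dimension in which undecidability occurs is also unknown.

\end{document}
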